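# MultiPass Lasso Can Need $k^{1-o(1)}$ Passes Whenever Its Threshold Ratio Is Bounded Below

Claude

*Autonomous unpublished manuscript*

***Abstract*—MultiPass Lasso (MPL) recovers a $k$-sparse signal by alternating a Lasso step with an orthogonal projection. Its recommended regularization parameter is a constant fraction of the largest residual correlation. We study its worst-case number of passes on noiseless data. Suppose the fraction may change arbitrarily between passes, even with knowledge of the signal, but never falls below a fixed $a>0$. We construct matrices with arbitrarily small restricted isometry constant $\delta$, and zero-one signals, on which every such tuning needs $k^{1-o(1)}$ passes. For small $\delta$ and polynomial dynamic range, an adaptive rule matches the form of this bound: the optimal worst-case count is $k\exp(-(\log k)^{1-\Theta(\delta/\log(1/a))})$. With a fixed fraction, the worst case has order $\delta^2k$ under restricted isometry. It has order $\sqrt k$ on a Gaussian matrix with $m\ge k^4$ columns and a large constant times $k\log m$ rows, when the signal may depend on the matrix.**

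***Index Terms*—Sparse signal recovery, MultiPass Lasso, stagewise pursuit, restricted isometry, iteration complexity**

## I. Introduction

Consider the recovery of a signal $x\in\mathbb R^m$ with at most $k$ nonzero entries from the noiseless measurement

$$y=Ax,\qquad A\in\mathbb R^{n\times m}.$$

Jin and Rao [1] proposed MPL as a compromise between sequential and joint recovery. Each pass solves a Lasso problem, keeps its support, and projects the selected columns away. They set the regularization parameter to $\gamma$ times the largest residual correlation, recommend $\gamma\in(0.4,0.9)$, and report a lower running time than Lasso in most of their experiments. The appeal of the method is that one pass can detect a whole group of entries. If $A$ is orthogonal, one pass recovers any signal with equal nonzero magnitudes. We ask how much of this advantage survives when $A$ is only nearly orthogonal.

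Known iteration bounds fall into two groups. The first concerns methods that never discard a column. Under the restricted isometry property (RIP), Orthogonal Matching Pursuit (OMP) and its weak version finish in $O(k)$ steps [2], [3], [4]. Sequential Lasso [5] is essentially the limit $\gamma\uparrow1$ of MPL. The closest relative of MPL is Stagewise Weak OMP (SWOMP) [6], [7], which takes every column whose correlation reaches a given fraction of the maximum. The guarantee in [7] allows it $k$ stages, as many as OMP. The second group may revise the support, and here logarithmic bounds are known. Subspace Pursuit recovers zero-one signals in $O(\log k)$ iterations [8], and proximal gradient homotopy converges geometrically [9]. Geometrically decaying entries trivially force MPL and SWOMP to take $k$ stages. For signals of polynomial dynamic range, we know of no earlier superlogarithmic lower bound for either method.

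This paper makes three contributions. First, we show that no tuning with ratio bounded below can guarantee $k^{1-c}$ passes under RIP, for any $c>0$. The example has a zero-one signal, and it also applies to SWOMP. Second, we give a tuning rule that shows the small saving left open by this example to be real. Third, we find the order of the worst case for the fixed ratio of [1], both under RIP and for Gaussian matrices.

Hiding coordinates behind a triangular chain is a classical device in lower bounds for first-order methods [10], and recursive examples are known for the length of a single Lasso path [11]. Our example has to work against all tunings at once while staying close to the identity matrix.

Section II states the results and Section III concludes. The proofs are in the appendices.

*Notations.* $A_j$ is a column of $A$, and $A_S$ is the submatrix indexed by $S$. $\Pi_S$ projects onto the orthogonal complement of the span of $A_S$. The isometry constant $\delta_K$ is the least $\delta$ with $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $z$ with at most $K$ nonzero entries. The *dynamic range* of $x$ is $x_{\max}/x_{\min}$, the ratio of its largest to its smallest nonzero magnitude. Unmarked norms are Euclidean or spectral, and $\log$ is natural.

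## II. The Number of Passes of MultiPass Lasso

### A. The Algorithm and Its Tunings

Up to normalization, the algorithm of [1] is as follows.

Step 1: Set $S_0=\emptyset$, $r_0=y$ and $l=1$.

Step 2: Put $M_l=\|A^{\mathsf T}r_{l-1}\|_\infty$ and choose a threshold $\lambda_l\in(0,M_l)$. Let $G_l$ be the support of a minimizer of
$$\tfrac12\|r_{l-1}-\Pi_{S_{l-1}}Az\|^2+\lambda_l\|z\|_1 .$$
Set $S_l=S_{l-1}\cup G_l$ and $r_l=\Pi_{S_l}y$.

Step 3: If $r_l=0$, output the least squares fit on $S_l$. Otherwise increase $l$ and go to Step 2.

We call $|G_l|$ the *size* of pass $l$. A run is *$a$-tuned* if $\lambda_l\ge aM_l$ for all $l$. Its thresholds may otherwise depend on anything, including $x$. A run has *fixed ratio* $\gamma$ if $\lambda_l=\gamma M_l$ for all $l$.

Some floor $a$ is needed for the question to make sense. Under RIP the Lasso solution tends to $x$ as $\lambda\to0$ [12], so one pass with a tiny threshold suffices. That choice is just Basis Pursuit, and it abandons the use of large thresholds on which [1] is based.

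In Sections II-B and II-C we fix
$$0<a\le\tfrac12,\qquad 0<\delta\le\frac{a^3}{15},\qquad \varepsilon=\frac{\delta}{\log(1/a)},\qquad K=\Big\lceil\frac{10k}{a^2}\Big\rceil. \tag{1}$$

### B. A Lower Bound for Every Tuning

**Theorem 1.** *Assume (1) and $k\ge k_0(a,\delta)$. There are a square matrix $A$ of order at most $2k$ with $\|A^{\mathsf T}A-I\|\le\delta$, and a zero-one vector $x$ with $k$ ones, such that every $a$-tuned run selects no index of $\operatorname{supp}(x)$ in its first*
$$k\exp\!\big(-(\log k)^{1-\varepsilon/10}\big)$$
*passes. The same holds for SWOMP, which takes $G_l=\{j:|A_j^{\mathsf T}r_{l-1}|\ge\lambda_l\}$.*

*Remark 1.* Decreasing $a$ or $\delta$ only strengthens the conclusion, so the bound $k^{1-o(1)}$ holds for all fixed $a,\delta\in(0,1)$. A direct sum with any wide matrix having $\delta_K\le\delta$ gives an example with $n\ll m$. The bound also applies to Reweighted MPL [1], whose first round is MPL.

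The example places a chain of blocks of columns at each of finitely many correlation levels. Whatever threshold is chosen, one chain advances by exactly one block. Removing that block uncovers fresh chains at all higher levels. It also uncovers a smaller copy of the whole structure, with correlations so large that the copy must be dealt with first.

### C. A Tuning That Matches the Lower Bound

Let $\kappa=1/(1-6\delta)$, and let $J$ be the largest integer with $\kappa^{2J+1}\le1/a$. Write $M$ for the current largest correlation. The rule uses two procedures.

$\mathrm{Clear}(j)$: While $M>\kappa^j$, call $\mathrm{Lower}(j')$ for the integer $j'$ with $\kappa^{j'}<M\le\kappa^{j'+1}$.

$\mathrm{Lower}(j)$:

Step 1: Make a pass with threshold $\kappa^{j-J}$, let $s$ be its size, and call $\mathrm{Clear}(j+J+1)$. Put $\nu=(\delta^{-J/2}+\log s)^{-2/J}$ and $\xi_i=(2\nu)^{-i}$ for $i\ge1$. Set $i=1$.

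Step 2: If $M\le\kappa^j$, return. Otherwise make a pass with threshold $\kappa^{j-J+i}$ and call $\mathrm{Clear}(j+J+1)$.

Step 3: If the pass in Step 2 had size at most $se^{-\xi_i}$, increase $i$ by one. Go to Step 2.

The rule is to call $\mathrm{Clear}(-\infty)$. It uses only $a$, $\delta$, the values $M_l$ and the sizes of past passes.

**Theorem 2.** *Assume (1), $k\ge3$ and $\delta_K\le\delta$. For every $k$-sparse $x$ of dynamic range $D$, this rule gives an $a$-tuned run that recovers $x$ in at most*
$$C(a,\delta)\,\log(2kD)\;k\exp\!\big(-(\log k)^{1-40\varepsilon}\big)$$
*passes.*

Let $L^*(k)$ be the length of the shortest $a$-tuned run, maximized over matrices with $\delta_K\le\delta$ and $k$-sparse signals of dynamic range at most $k^5$. For large $k$, Theorems 1 and 2 give
$$k\,e^{-(\log k)^{1-\varepsilon/10}}\;\le\;L^*(k)\;\le\;k\,e^{-(\log k)^{1-41\varepsilon}} .$$

### D. The Fixed Ratio

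The fixed ratio does not achieve even this saving. Here $K=\lceil10k/\gamma^2\rceil$.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $0<\delta\le\min(\gamma,1-\gamma,1/9)$. If $\delta_K\le\delta$, then MPL with fixed ratio $\gamma$ recovers every $k$-sparse signal of dynamic range $D$ in at most $C_\gamma(1+\delta^2k+\log D)$ passes. For some such matrix and some $k$-sparse signal with $D\le2/\gamma$, it takes at least $\gamma^2\delta^2k/147$ passes.*

For the Gaussian matrices used in [1], the worst case is the square root of this.

**Theorem 4.** *For each $\gamma\in(0,1)$ there are $\delta_0,c,C>0$ with the following property. Fix $\delta\in(0,\delta_0]$. Let $m\ge k^4$ and $n=\lceil\delta^{-2}k\log m\rceil$, and let $A$ have independent $\mathcal N(0,1/n)$ entries. With probability tending to one as $k\to\infty$, the largest number of passes of MPL with fixed ratio $\gamma$, over all $k$-sparse signals of dynamic range at most $k^5$, lies between $c\delta\sqrt k$ and $C\delta\sqrt k$.*

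*Remark 2.* The slow signal in Theorem 4 depends on $A$. The theorem limits uniform guarantees, and it does not contradict the experiments of [1], where the signal is drawn independently.

## III. Conclusion

With a threshold ratio bounded below, tuning can improve the worst-case pass count of MPL under RIP from order $k$ to $o(k)$, but only by a subpolynomial factor. We have not determined the constant multiplying $\varepsilon$ in the exponent, or the best adaptive tuning for Gaussian matrices.

## Appendix A: Proof of Theorem 1

Put $\beta=\delta/7$ and $q=1+\beta$.

### 1) Layouts

A *block* $v$ is a set of $s_v$ coordinates with a *height* $h_v>0$. Its *energy* is $s_vh_v^2$. A *chain* is a sequence of blocks of equal size and height. A *layout* is a finite list of disjoint chains, each either *free* or *owned* by one block of an earlier chain. We require, for every block $p$:

- (L1) The blocks of the chains owned by $p$ have total energy at most $\beta^2s_ph_p^2$.
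- (L2) These blocks have height at most $h_p/\beta$.

A block $v$ has up to two *parents* $p$, with weights $\beta_{pv}$. Its predecessor in the chain has weight $\beta$. The owner of its chain has weight $1$ if $v$ is the first block, and $1-\beta$ otherwise.

Let $N_{ij}=\beta_{pv}h_v/(s_ph_p)$ when $j\in v$ and $i$ lies in a parent $p$ of $v$, and let $N_{ij}=0$ otherwise. Put $A_0=I-N$, and let $u$ equal $h_v$ on each block $v$. The predecessor part of $N$ is a direct sum of matrices of norm $\beta$. The owner part is a direct sum of rank-one matrices, each of norm at most $\beta$ by (L1). Hence $\|N\|\le2\beta$.

If a vector equals $\theta_vh_v$ on each block $v$, its inner product with a column of $A_0$ indexed in $v$ is
$$h_v\Big(\theta_v-\sum_p\beta_{pv}\theta_p\Big). \tag{2}$$

A block is *removed* once its columns are selected. A chain is *exposed* if it is free or its owner is removed.

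**Lemma 1.** *Run MPL on $(A_0,u)$. The selected set is always a union of blocks, closed under taking parents. In a pass with threshold $\lambda$, consider a nonempty exposed chain of height $h$. Its first remaining block $p$ has correlation $h$ at the start of the pass. Moreover:*

*(a) If $\lambda\ge h$, then neither $p$ nor any descendant of $p$ is removed.*

*(b) If $h/q\le\lambda<h$, then $p$ is removed and no descendant of $p$ is.*

*Proof.* Suppose the removed set is closed under parents. Its columns are supported on its own rows, where they form a unit triangular matrix. The projection therefore deletes these rows, and (2) gives the correlation of $p$.

Set $\theta_v=0$ on removed blocks. On the other blocks, define recursively
$$\theta_v=\min\Big(1,\ \lambda/h_v+\sum_{p'}\beta_{p'v}\theta_{p'}\Big).$$
For a chain of height $h$, let $\theta_0$ be the value at its owner, or $0$ if it is free. The values on its remaining blocks are the successive iterates, starting from $\theta_0$, of
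$$\Phi(\theta)=\min\big(1,\lambda/h+(1-\beta)\theta_0+\beta\theta\big).$$
This map is nondecreasing and $\Phi(\theta_0)\ge\theta_0$. So $\theta$ never decreases from parent to child.

Let $\rho$ equal $\theta_vh_v$ on $v$. On the remaining coordinates, put $z=\sum_{i\ge0}N^i(u-\rho)\ge0$, so that $z$ has residual $\rho$. It is positive on $v$ exactly when $\theta<1$ at $v$ or at a descendant, that is, exactly when $\theta_v<1$. By (2), the correlation with $\rho$ equals $\lambda$ when $\theta_v<1$ and lies in $[0,\lambda]$ otherwise. Thus $z$ is the Lasso solution, which is unique because the remaining matrix is invertible. The pass removes exactly the remaining blocks with $\theta_v<1$, and closure is preserved.

In case (a), $\theta_p=1$. In case (b), $\theta_p=\lambda/h<1$. The successor of $p$ has value $\min(1,q\lambda/h)=1$. By (L2), the first block of any chain owned by $p$ has value at least $\min(1,\beta\lambda/h+\lambda/h)=1$. Every other descendant of $p$ descends from one of these blocks. ∎

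### 2) The recursive layout

Let $I_0$ be the least integer with $q^{I_0}>1/a$. Fix positive integers $t_1\le\dots\le t_{I_0}$, to be chosen below. For an integer $w$ and $h>0$, put $h_i=q^ih$ and define a layout $\mathcal G(w,h)$ as follows.

- If $w\le0$, it is one free block of size $1$ and height $qh$.
- If $w\ge1$, it has one free chain of each *type* $1,\dots,I_0$. A chain of type $i$ has height $h_i$ and $2^{t_i}$ blocks. Each of its blocks owns new chains of types $i+1,\dots,I_0$. Each block also owns the free chains of a new copy of $\mathcal G(w-t_i,\,h_{I_0}/a)$.

Each block gets the least size for which its energy is at least $\beta^{-2}$ times the total energy of everything it owns, directly or indirectly. This gives (L1). The ratio of an owned height to the owner's height is at most $q^{2I_0-1}/a\le q/a^3\le1/\beta$, which gives (L2). All heights in $\mathcal G(w,h)$ exceed $h$.

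**Lemma 2.** *Suppose that, during an $a$-tuned run on a layout, a copy of $\mathcal G(w,h)$ is intact and its free chains are exposed. Then at least $2^w$ further passes are needed to remove it.*

*Proof.* We use induction on $w$, the case $w\le0$ being clear. We maintain one exposed *current* chain of each type, starting with the free chains. While all are nonempty, the chain of type $I_0$ forces $\lambda\ge ah_{I_0}>h_0$.

If $\lambda\ge h_{I_0}$, no current chain changes. Otherwise $h_{i-1}\le\lambda<h_i$ for some $i\in\{1,\dots,I_0\}$. By Lemma 1, the current chains of types below $i$ are untouched. The chain of type $i$ loses exactly one block $p$, and everything $p$ owns stays intact. We make the chains of types above $i$ owned by $p$ the new current ones.

The copy of $\mathcal G(w-t_i,h_{I_0}/a)$ owned by $p$ is now exposed. By induction it survives for at least $2^{w-t_i}$ further passes. As long as any of it remains, it contains a nonempty exposed chain of height above $h_{I_0}/a$. So $\lambda>h_{I_0}$ in all these passes, and no current chain changes.

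Before $\mathcal G(w,h)$ is fully removed, some current chain, say of type $i$, must lose all its $2^{t_i}$ blocks in this way. These losses are followed by disjoint periods of at least $2^{w-t_i}$ passes each. ∎

### 3) Energy

Let $E(w)$ be the total energy of $\mathcal G(w,1)$. The energy of $\mathcal G(w,h)$ is then $h^2E(w)$. Put $H=q^{I_0}/a\le1/\beta$ and $b=\lceil\log_2\beta^{-5}\rceil$.

For $w\ge1$, let $U_i$ be the total energy of one chain of each type $i,\dots,I_0$ together with everything they own, and let $U_{I_0+1}=0$. A block of type $i$ owns energy $V_i=U_{i+1}+H^2E(w-t_i)$. Since $V_i\ge h_i^2$, its own energy is at most $(\beta^{-2}+1)V_i$. Therefore
$$U_i\le2^{t_i}(\beta^{-2}+3)V_i\le2^{t_i+b}\big(U_{i+1}+E(w-t_i)\big),$$
and so
$$E(w)=U_1\le\sum_{i=1}^{I_0}2^{\,ib+t_1+\dots+t_i}E(w-t_i). \tag{3}$$

For an integer $\Lambda\ge2$, choose $t_i=(b+1)(2\Lambda)^i$. Then $t_i/\Lambda\ge i(b+1)+t_1+\dots+t_{i-1}$. We claim that
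$$E(w)\le4\cdot2^{(1+1/\Lambda)(w+t_{I_0})}\qquad\text{for all }w>-t_{I_0}.$$
For $w\le0$ this holds because $E(w)=q^2$. For $w\ge1$, induction bounds the $i$th term of (3) by $2^{-i}$ times the right side, which proves the claim.

Given a target $w\ge2$, take $\Lambda=\lceil w^{1/(I_0+1)}\rceil$. This yields
$$\log_2E(w)\le w+C(a,\delta)\,w^{1-1/(I_0+1)}. \tag{4}$$
Since $\log q\ge\delta/8$, we have $I_0+1\le2+8/\varepsilon\le9/\varepsilon$.

### 4) The signal

By (4), for large $k$ there is an integer $w$ with
$$(2/a)^2E(w)\le\beta^2k,\qquad 2^w\ge k\exp\big(-(\log k)^{1-\varepsilon/10}\big).$$
Take $(A_0,u)$ from $\mathcal G(w,2/a)$, so that $\|u\|^2\le\beta^2k$. Set
$$A=\begin{pmatrix}A_0&u\mathbf 1^{\mathsf T}/k\\0&I_k\end{pmatrix},\qquad x=\begin{pmatrix}0\\ \mathbf 1\end{pmatrix},\qquad y=\begin{pmatrix}u\\ \mathbf 1\end{pmatrix}.$$
All heights exceed $1$, so $A_0$ has order at most $\beta^2k$. Also $\|A-I\|\le3\beta$, which gives $\|A^{\mathsf T}A-I\|\le7\beta=\delta$.

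While any block remains, $\lambda\ge aM>2$. Extend the solution in Lemma 1 by zeros. Its residual is $(\rho,\mathbf 1)$ with $0\le\rho\le u$. Each of the last $k$ columns has correlation in $[1,1+\beta^2]$ with this residual, so the extension is the Lasso solution for $A$. Lemmas 1 and 2 therefore apply, and none of the last $k$ columns is selected in the first $2^w$ passes.

For SWOMP, (2) gives correlation $h$ on the first remaining block of an exposed chain, $(1-\beta)h<h/q$ on its later blocks, and $0$ on chains that are not exposed. So closure holds, (a) holds for $\lambda>h$, and (b) holds for $h/q<\lambda\le h$. The rest of the proof is unchanged, using the intervals $(h_{i-1},h_i]$. ∎

## Appendix B: Proof of Theorem 2

### 1) Estimates for any run

Lemmas 3 and 4 assume only that $a\in(0,1)$, $K=\lceil10k/a^2\rceil$, $\delta_K\le\delta\le1/9$, and the run is $a$-tuned.

If $S$ and $U$ are disjoint and $|S\cup U|\le K$, then the Gram matrix of $\Pi_SA_U$ is a Schur complement. Its eigenvalues therefore lie in $[1-\delta,1+\delta]$, as in [13].

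Write $f_l=\|r_l\|^2$, $s_l=|G_l|$ and $B=\Pi_{S_{l-1}}A$. Let $\rho_l$ be the Lasso residual in pass $l$, and let $\pi_l$ be its projection onto the span of $B_{G_l}$. Then $\rho_l=r_l+\pi_l$ is an orthogonal sum, and $\|\rho_l\|\le\|r_{l-1}\|$. The optimality conditions give $\|A^{\mathsf T}\rho_l\|_\infty\le\lambda_l$ and $A_{G_l}^{\mathsf T}\rho_l=\lambda_l\sigma_l$ for a sign vector $\sigma_l$.

The next lemma is an analogue of the $O(k)$ bounds in [2], [3].

**Lemma 3.** *The run selects at most $5k/a^2$ columns and recovers $x$. Every pass satisfies*
$$f_{l-1}-f_l\ge\frac{s_l\lambda_l^2}{1+\delta},\qquad M_l\ge(1-\delta)x_{\min}. \tag{5}$$
*Also $M_1\le(1+\delta\sqrt k)x_{\max}$.*

*Proof.* Suppose $|S_{l-1}|\le5k/a^2$, and put $R=\operatorname{supp}(x)\setminus S_{l-1}$. Since $f_{l-1}=\langle x_R,A_R^{\mathsf T}r_{l-1}\rangle$,
$$(1-\delta)\|x_R\|^2\le f_{l-1}\le M_l\|x_R\|_1. \tag{6}$$
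This gives the bound on $M_l$, and also $f_{l-1}\le kM_l^2/(1-\delta)$.

Any $G\subseteq G_l$ with $|G|\le K$ satisfies $|G|\lambda_l^2=\|A_G^{\mathsf T}\rho_l\|^2\le(1+\delta)f_{l-1}$. Hence $s_l\le2k/a^2$. Then $s_l\lambda_l^2=\|B_{G_l}^{\mathsf T}\pi_l\|^2\le(1+\delta)\|\pi_l\|^2$, which proves (5).

Let $\Psi(t)=\sum_i\big(2t|x_i|-(1-\delta)x_i^2\big)_+$, and let $\mu$ be its inverse on $(0,\infty)$. Writing $f_{l-1}=2f_{l-1}-f_{l-1}$ in (6) gives $f_{l-1}\le\Psi(M_l)$. So $\lambda_l\ge a\mu(f)$ for $0<f\le f_{l-1}$. Summing (5) over the passes so far,
$$|S_l|\le\frac{1+\delta}{a^2}\int_0^\infty\frac{df}{\mu(f)^2}=\frac{1+\delta}{a^2}\int_0^\infty\frac{\Psi'(t)}{t^2}\,dt\le\frac{1+\delta}{a^2}\cdot\frac{4k}{1-\delta}\le\frac{5k}{a^2}.$$
This closes the induction. Every pass selects a new column, so the run ends. At that point (6) gives $R=\emptyset$, and least squares returns $x$. Finally, $|A_j^{\mathsf T}Ax-x_j|\le\delta\|x\|$ for every $j$, which bounds $M_1$. ∎

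**Lemma 4.** *If $U$ is disjoint from $S_l$ and $|S_l\cup U|\le K$, then*
$$\|A_U^{\mathsf T}r_l\|\le\lambda_l\Big(\sqrt{|U|}+\frac{\delta\sqrt{s_l}}{1-\delta}\Big). \tag{7}$$
*If passes $l+1,\dots,l'$ all have thresholds at least $\kappa\lambda_l$, where $\kappa=1/(1-6\delta)$, then*
$$\sum_{i=l+1}^{l'}s_i\lambda_i^2\le\frac{s_l\lambda_l^2}{16}. \tag{8}$$

*Proof.* With $G=G_l$, we have $\pi_l=\lambda_lB_G(B_G^{\mathsf T}B_G)^{-1}\sigma_l$ and $\|B_U^{\mathsf T}B_G\|\le\delta$. Since $r_l=\rho_l-\pi_l$, this gives (7).

Let $Q^2$ be the sum in (8), and take $U=S_{l'}\setminus S_l$. By (5),
$$\frac{Q^2}{1+\delta}\le f_l-f_{l'}\le\frac{\|A_U^{\mathsf T}r_l\|^2}{1-\delta}.$$
Also $\lambda_l\sqrt{|U|}\le Q/\kappa$. So (7) gives
$$(1-\delta)Q\le(1-6\delta)Q+\frac{\delta\lambda_l\sqrt{s_l}}{1-\delta},$$
and hence $Q\le\lambda_l\sqrt{s_l}/4$. ∎

### 2) The rule is admissible

Under (1) we have $\delta\le1/120$, $\log\kappa\le7\delta$ and $1/\varepsilon\ge83$. Hence $J\ge1/(14\varepsilon)-3/2\ge1/(20\varepsilon)>4$.

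Put $Y(t)=\delta^{-J/2}+\log t$. In a call of Lower, $\nu=Y(s)^{-2/J}\le\delta$ and $\xi_J=2^{-J}Y(s)^2>\log s$. Thus $se^{-\xi_J}<1$, and $i$ never exceeds $J$.

Every pass made directly by $\mathrm{Lower}(j)$ therefore has
$$\kappa^{j-J}\le\lambda\le\kappa^j<M\le\kappa^{j+J+1}.$$
So the run is $a$-tuned, and it is finite by Lemma 3. All passes inside $\mathrm{Clear}(j+J+1)$ have thresholds at least $\kappa^{j+1}$. Within one call of Clear, the indices $j'$ strictly decrease.

### 3) Counting passes

Let $\alpha=1-2/J$ and $F(t)=4t\exp\big(Y(1)^\alpha-Y(t)^\alpha\big)$. This function is increasing, and $F(1)=4$. For $1\le t\le s$ we have $Y(t)^\alpha\ge Y(t)Y(s)^{\alpha-1}$, so
$$F(t)\le F(s)\,(t/s)^{1-\nu},\qquad\nu=Y(s)^{-2/J}\le\delta. \tag{9}$$

We show by induction on $s$ that a call $\mathrm{Lower}(j)$ whose first pass has size $s$ makes at most $F(s)$ passes, nested calls included. By (8), all its later passes have size at most $s/16$.

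Call a direct pass together with the following Clear a *round*. Suppose the direct pass has size $t$. The Clear calls $\mathrm{Lower}(j+J+1+d)$ for distinct $d\ge0$. The first pass of such a call has threshold $\kappa^{j+1+d}$; let $t_d$ be its size. By (8), $\sum_dt_d\kappa^{2d}\le t/16$. Hölder's inequality gives
$$\sum_d(t_d/t)^{1-\delta}\le16^{-(1-\delta)}\Big(\sum_{d\ge0}\kappa^{-2d(1-\delta)/\delta}\Big)^{\delta}\le\frac14 .$$
By induction and (9), the round has at most $1+F(t)/4\le F(t)/2$ passes.

Let *stage* $i$ consist of the rounds made with that value of $i$. Step 1 is stage $0$, and we set $\xi_0=0$. The last direct pass of stage $i-1$ has size at most $se^{-\xi_{i-1}}$, and all later thresholds in this call are larger by a factor of at least $\kappa$. By (8), the direct passes of stage $i$ have total size at most $se^{-\xi_{i-1}}/16$.

All of these except possibly the last have size $t>se^{-\xi_i}$. For them, (9) gives $F(t)\le F(s)(t/s)e^{\nu\xi_i}$. A pass of size $t\le se^{-\xi_i}$ has $F(t)\le F(s)e^{-\xi_i/2}$. The call therefore makes at most
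$$\frac{F(s)}2\Big[1+\sum_{i=1}^J\Big(\frac{e^{\nu\xi_i-\xi_{i-1}}}{16}+e^{-\xi_i/2}\Big)\Big]$$
passes. Now $\nu\xi_1=1/2$, $\nu\xi_i=\xi_{i-1}/2$ for $i\ge2$, and $\xi_i\ge60^i$ for $i\ge1$. So the bracket is below $2$, which completes the induction.

By the bounds on $M_l$ in Lemma 3, $\mathrm{Clear}(-\infty)$ makes $O(\delta^{-1}\log(2kD))$ direct calls of Lower. Each costs at most $F(5k/a^2)$ passes. Since $\alpha\ge1-40\varepsilon$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

*Upper bound.* Apply Lemmas 3 and 4 with $a=\gamma$. Suppose the run has $L$ passes and $M_{l+1}\le\gamma M_l(1+p_l)$ for $l<L$. Taking logarithms and using Lemma 3,
$$(L-1)\log(1/\gamma)\le\sum_lp_l+\log D+\delta_K\sqrt k+1. \tag{10}$$
By (7) with $|U|=1$, we may take $p_l=\delta\sqrt{s_l}/(1-\delta)$. Then
$$p_l\le\frac{\log(1/\gamma)}2+\frac{p_l^2}{2\log(1/\gamma)},\qquad\sum_lp_l^2\le\frac{7\delta^2k}{\gamma^2}.$$
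Substituting in (10), and using $\delta\sqrt k\le1+\delta^2k$, proves the bound.

*Lower bound.* Use the notation of Appendix A. Take a free chain of height $1$ with $T=\lfloor(k-1)/(s+1)\rfloor$ blocks of size $s=\lceil(\beta\gamma)^{-2}\rceil$. A *leader* is a one-block chain of size $1$ and height $h'=1/(\gamma q)\in[1,1/\gamma]$. Let each block of the long chain own a leader, and add one free leader. Conditions (L1) and (L2) hold, and there are at most $k$ columns.

Take $A=A_0$ and $x=A_0^{-1}u$. From $x=u+Nx$, the entries of $x$ equal $h'$ on the leaders and lie in $[1,(1+\beta^2)/(1-\beta)]$ on the long chain. So $D\le2/\gamma$.

In each pass one leader is exposed, so $M=h'$ and $\lambda=1/q$. By Lemma 1 and its proof, the pass removes that leader and exactly one block of the long chain, if any remains. This exposes the next leader. The run has $T+1\ge k/(s+1)\ge\gamma^2\delta^2k/147$ passes. ∎

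## Appendix D: Proof of Theorem 4

Implied constants depend only on $\gamma$. Put $\eta=\sqrt{\log m/n}$, so that $\eta\sim\delta/\sqrt k$. We use the standard fact that $\delta_K=O(\sqrt{K\log m/n})=O(\delta)$ with probability tending to one [14, Ch. 9].

### 1) Upper bound

A *history* consists of disjoint nonempty sets $G_1,G_2,\dots$ of total size at most $K$, sign vectors $\sigma_l$, and indices $j_l\notin S_l=G_1\cup\dots\cup G_l$. There are at most $m^{3K}$ histories.

Fix one. Let $e_l$ be the unit vector along $B_{G_l}(B_{G_l}^{\mathsf T}B_{G_l})^{-1}\sigma_l$, where $B=\Pi_{S_{l-1}}A$. Put $g_l=\sqrt n\langle A_{j_l},e_l\rangle$.

Condition on $A_{S_l}$ and on the projections of all columns onto the span of $A_{S_{l-1}}$. This determines $e_l$ and $g_1,\dots,g_{l-1}$, while $\Pi_{S_{l-1}}A_{j_l}$ remains an isotropic Gaussian vector in its subspace. So the $g_l$ are independent standard normal variables, and
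$$\mathsf P\Big(\sum_lg_l^2>16K\log m\Big)\le2^{K/2}m^{-4K}.$$
With probability tending to one, no history exceeds this bound.

In an actual run, let $j_l$ attain $M_{l+1}$. Since $\|\pi_l\|\le2\lambda_l\sqrt{s_l}$, inequality (10) holds with $p_l=2|g_l|\sqrt{s_l/n}$. By Cauchy–Schwarz, $\sum_lp_l\le8K\eta=O(\delta\sqrt k)$. Since $\log D=o(\sqrt k)$, the upper bound follows.

### 2) Choice of columns

Let $s=\lceil2/(\gamma\eta)\rceil$ and $L=\lfloor k/(s+1)\rfloor$, so that $c\delta\sqrt k\le L\le\sqrt k$. Set aside $L$ *leaders* $j_1,\dots,j_L$. Split the other columns into $k$ pools of at least $m^{2/3}$ columns each.

We build sets $G_t=\{j_t\}\cup F_t$ in order, with $|F_t|=s$ for $t<L$ and $F_L=\emptyset$. With $B=\Pi_{S_{t-1}}A$ and $b_t=B_{j_t}$, define
$$\varphi_t=\frac{(1-\gamma)b_t}{\|b_t\|^2},\qquad\pi_t=\gamma B_{G_t}(B_{G_t}^{\mathsf T}B_{G_t})^{-1}\mathbf 1,\qquad w_t=\varphi_t+\pi_t .$$
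Let $d_t$ be the unit vector along $\Pi_{S_{t-1}\cup\{j_t\}}A_{j_{t+1}}$. Each member of $F_t$ is the first column $g$, in a new pool, such that

- (i) $-(1+\delta)\eta/2\le\langle g,d_t\rangle\le-\eta/2$;
- (ii) $\sum_{i=l}^{t-1}\langle g,w_i\rangle\le-13\eta$ for every $l<t$.

We abandon the construction if a pool contains no such column, or if the columns chosen so far violate the isometry bound. Otherwise $\|\varphi_t\|\le2$, and $\|w_t\|^2$ has order $s$ for $t<L$.

The vectors $d_t,w_1,\dots,w_{t-1}$ are orthogonal. So, given the past, their inner products with a new column are independent. Condition (i) has probability $m^{-1/8-o(1)}$.

For (ii) with $t\ge2$, let $\tau^2=\|w_{t-1}\|^2/n$. Then $\eta/\tau=o(\sqrt{\log m})$, so $\langle g,w_{t-1}\rangle\le-13\eta-\tau$ with probability $m^{-o(1)}$. The other terms have total variance $O(L\tau^2)$. By the reflection principle for Brownian motion, their partial sums stay below $\tau$ with probability at least $c/\sqrt L\ge cm^{-1/16}$.

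Each column is thus accepted with probability at least $m^{-1/4}$. The construction succeeds with probability tending to one.

### 3) Correlations

Put $y=\sum_tw_t$. Then $r_{l-1}=\Pi_{S_{l-1}}y=\sum_{t\ge l}w_t$, and we set $\rho_l=r_{l-1}-\varphi_l$. These vectors have norm $O(\sqrt k)$, and $A_{G_l}^{\mathsf T}\rho_l=\gamma\mathbf 1$.

If $v$ is independent of $A_j$, then $|\langle A_j,v\rangle|\le3\eta\|v\|$ except with probability $2m^{-9/2}$. We apply this to $O(mk)$ pairs, so we may assume it holds for all of them.

*Columns never chosen.* Deleting such a column from its pool does not change the construction. Apply the bound to the vectors built without it. Its correlations with all $r_{l-1}$ and $\rho_l$ are then $O(\delta)$.

*Members $i$ of $F_t$.* Every column in the pools for $F_t$ is independent of $w_1,\dots,w_{t-1}$ and $b_1,\dots,b_t$. For $l<t$, condition (ii) gives
$$\langle A_i,\rho_l\rangle=\gamma+\langle A_i,\varphi_t-\varphi_l\rangle+\sum_{l'=l}^{t-1}\langle A_i,w_{l'}\rangle\in[\gamma-O(\delta),\ \gamma-\eta].$$
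Similarly, $\langle A_i,r_{l-1}\rangle=\gamma+O(\delta)$ for $l\le t$.

*Leaders.* We have $\langle A_{j_t},r_{t-1}\rangle=\langle A_{j_t},w_t\rangle=1$. For $t\ge2$, the column $A_{j_t}$ is independent of $w_1,\dots,w_{t-2}$ and $b_1,\dots,b_{t-1}$. Hence
$$\Pi_{S_{t-2}}A_{j_t}=(1+O(\delta))\,d_{t-1}+O(\eta)\,b_{t-1}.$$
By (i), the inner product of this vector with each column in $F_{t-1}$ is $-(\eta/2)(1+O(\delta))$. Its inner product with $A_{j_{t-1}}$ is $O(\eta)$. The inverse Gram matrix in $\pi_{t-1}$ is within $O(\delta)$ of the identity, so
$$\langle A_{j_t},\pi_{t-1}\rangle=-\frac{\gamma s\eta}{2}(1+O(\delta))+O(\eta)=-1+O(\delta).$$
This cancels $\langle A_{j_t},w_t\rangle$. The correlations of $A_{j_t}$ with $r_{l-1}$ and $\rho_l$ are therefore $O(\delta)$ for $l<t$.

For small $\delta_0$, we conclude that for every $l$:

- $M_l=1$ is attained at $j_l$, and all other correlations with $r_{l-1}$ are at most $(1+\gamma)/2$ in magnitude.
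- $|\langle A_j,\rho_l\rangle|\le\gamma-\eta$ for all $j\notin G_l$.

### 4) Perturbation

To each $\varphi_l$, add $k^{-2}$ times the component of $B_{F_l}\mathbf 1$ orthogonal to $b_l$, and update $y$ accordingly. Now $\varphi_l=B_{G_l}z$ with every entry of $z$ at least $k^{-2}$. The equalities $M_l=1$ and $A_{G_l}^{\mathsf T}\rho_l=\gamma\mathbf 1$ are preserved, and all other correlations move by $O(k^{-3/2})=o(\eta)$. By induction on $l$, the optimality conditions hold strictly, and pass $l$ selects exactly $G_l$.

Write $y=Ax$ with $x$ supported in $S_L$. Then $|S_L|\le k$ and $\|x\|=O(\sqrt k)$. Change each entry on $S_L$ by at most $k^{-4}$ so that all have magnitude at least $k^{-4}$. This moves each $r_{l-1}$ and $\lambda_l$ by $O(k^{-7/2})$. It moves the coefficients
$$z=(B_{G_l}^{\mathsf T}B_{G_l})^{-1}(B_{G_l}^{\mathsf T}r_{l-1}-\lambda_l\mathbf 1)$$
and the Lasso residual by $O(k^{-3})$. The selected sets are therefore unchanged. For large $k$, the resulting signal has dynamic range at most $k^5$ and takes $L\ge c\delta\sqrt k$ passes. ∎
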